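# A Short Convergence Proof for Decentralized Machine Learning over Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** NetMax is an asynchronous decentralized training method in which each worker pulls the model of one random neighbor, preferring fast links. Its main theorem, due to Zhou et al., states that every feasible communication policy has a doubly stochastic second-moment matrix with a spectral gap, that the training converges, and that the learning rate $c/\sqrt{k}$ gives the rate $O(1/\sqrt{k})$. We derive all three claims from one elementary identity. The proof needs neither an entrywise matrix computation nor Perron–Frobenius theory, and it treats static and dynamic networks together. It also repairs the original argument, which passes through two error bounds that we show to be false. Finally, the same identity determines the limit of the training when the local losses have different minimizers.

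## I. Introduction

In decentralized training, workers alternate stochastic gradient steps with model exchanges between neighbors. When link speeds differ, choosing neighbors uniformly wastes time on slow links. NetMax [1] therefore chooses them with non-uniform probabilities, which it revises as the network changes.

The guarantee for NetMax is Theorem 3 of [1], which we call the main theorem. Its published proof computes the entries of a matrix $Y_P$, establishes three lemmas about them, and applies the Perron–Frobenius theorem. It then invokes two error bounds, Theorems 1 and 2 of [1], whose contraction factor is the second largest eigenvalue of $Y_P$. We know of no other proof. The related analyses discussed in Section VI concern different update models or give asymptotic results.

This raises a question: *can the guarantee be read directly from the update rule?* It can. The weight that NetMax gives a pulled model is inversely proportional to the probability of pulling it. Each link therefore carries the same expected weight in both directions, and the squared errors exchanged over it cancel.

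We make three contributions.

- We prove every claim of the main theorem by three substitutions into one identity (Theorem 1). The rate is obtained for the time-averaged loss considered in [1] and also for the last iterate.
- We show that the two auxiliary bounds of [1] fail for every feasible policy, on a suitable quadratic loss (Proposition 1). Theorem 1(b) replaces them.
- We extend the analysis to local losses with different minimizers (Theorem 2).

Section II fixes the model and Section III proves the identity. Section IV states the theorems, and Section V compares them with [1]. Sections VI and VII discuss earlier work and conclude. The complete proof of the main theorem consists of Section III-B and Appendix A.

## II. Preliminaries

### A. Problem Formulation

There are $M\ge2$ workers on an undirected graph $\mathcal G$. We write $m\sim i$ when $m$ and $i$ are distinct neighbors. Worker $i$ has a loss $f_i:\mathbb R^n\to\mathbb R$ and a model $x_i^k$, with $x_i^0$ given. Its stochastic gradient is $g_i^k=\nabla f_i(x_i^k)+\xi_i^k$. Table I lists the remaining notation.

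**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\alpha>0$, $\rho>0$ | learning rate and consensus weight |
| $\tau$ | the product $\alpha\rho$ |
| $P=[p_{i,m}]$ | probabilities with which worker $i$ selects worker $m$ |
| $\theta_{i,m}$ | mixing weight: $\tau/p_{i,m}$ if $m\sim i$, and $0$ otherwise |
| $w_i$ | mean retained weight $\sum_m p_{i,m}(1-\theta_{i,m})=1-\tau\deg(i)$ |

At global step $k$, one worker $i$ is active. It selects $m$ and sets

$$x_i^{k+1}=(1-\theta_{i,m})(x_i^k-\alpha g_i^k)+\theta_{i,m}x_m^k, \tag{1}$$

while the other models stay fixed. This is Eq. (18) of [1]. The associated matrices are

$$D=I+\theta_{i,m}e_i(e_m-e_i)^T,\qquad Y_P=\mathbb E[D^TD].$$

### B. Definitions

**Feasible policy.** A policy $(P,\rho)$ is feasible if it satisfies constraints (10)–(13) of [1]. We use only the following consequences.

- Row $i$ of $P$ is a probability distribution on $i$ and its neighbors.
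- We have $p_{i,m}>2\tau$ whenever $m\sim i$.
- Each worker is active with probability $1/M$. Indeed, Eq. (3) of [1] makes this probability inversely proportional to the worker's mean iteration time, and constraint (10) makes those times equal.

Thus the pair $(i,m)$ has probability $p_{i,m}/M$, and

$$p_{i,m}\theta_{i,m}=\tau\ \ (m\sim i),\qquad 0\le\theta_{i,m}<\tfrac12,\qquad \tfrac12<w_i\le1. \tag{2}$$

**Run.** A run applies (1) with a feasible policy at every step. The policy may change at each step and may depend on the past, so dynamic networks are included. We write $\mathbb E_k$ for expectation given the history before step $k$, including the current policy. Given this history, the pair $(i,m)$ is drawn independently of the gradient noise.

## III. Approach

### A. Overview

We follow a single quantity, the sum of the workers' squared errors. One update changes it in three ways. The gradient step changes the active worker's error, the pull replaces a share of that error by a neighbor's, and averaging two vectors removes a square. The second effect has mean zero by (2). The first then gives convergence, and the third gives the spectral gap.

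### B. The One-Step Identity

For $z=(z_1,\dots,z_M)$, let $\|z\|^2=\sum_i\|z_i\|^2$.

**Lemma 1.** *Fix a feasible policy and vectors $z_1,\dots,z_M,y_1,\dots,y_M$. Draw $(i,m)$, and form $z^+$ from $z$ by replacing $z_i$ with $(1-\theta_{i,m})y_i+\theta_{i,m}z_m$. Then*

$$\mathbb E\|z^+\|^2=\|z\|^2+\frac1M\sum_iw_i\big(\|y_i\|^2-\|z_i\|^2\big)-\frac{\tau}{M}\sum_i\sum_{m\sim i}(1-\theta_{i,m})\|y_i-z_m\|^2. \tag{3}$$

*Proof.* Write $\theta=\theta_{i,m}$. Expanding the square gives

$$\|z^+\|^2-\|z\|^2=(1-\theta)\big(\|y_i\|^2-\|z_i\|^2\big)+\theta\big(\|z_m\|^2-\|z_i\|^2\big)-\theta(1-\theta)\|y_i-z_m\|^2.$$

Multiply by $p_{i,m}/M$ and sum over $(i,m)$. Since $p_{i,m}\theta_{i,m}=\tau$ in both directions of every edge, the middle terms cancel in pairs. The other terms give (3). $\square$

## IV. Convergence Analysis

**Assumption 1.**

- **Connectivity.** The graph $\mathcal G$ is connected.
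- **Losses.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
- **Common minimizer.** The $f_i$ have the same minimizer $x^*$.
- **Gradients.** $\mathbb E\|\nabla f_i(x_i^k)\|^2\le\eta^2$ for all $i$ and $k$.
- **Noise.** $\mathbb E_k\xi_i^k=0$ and $\mathbb E_k\|\xi_i^k\|^2\le\sigma^2$.

These are the hypotheses of [1]. The third is implicit there: the analysis uses one loss $f$ and substitutes $\nabla f(x^*)=0$ at every worker. We measure progress by

$$V_k=\mathbb E\sum_i\|x_i^k-x^*\|^2,\qquad \Delta_k=\frac1M\,\mathbb E\sum_i\big(f_i(x_i^k)-f_i(x^*)\big).$$

**Theorem 1** (main theorem). *Under Assumption 1, the following statements hold for every feasible policy and every run.*

*(a) The matrix $Y_P$ is doubly stochastic, and its second largest eigenvalue $\lambda$ satisfies $\lambda<1$.*

*(b) If $0<\alpha\le 2/(\mu+L)$, then for all $k\ge0$,*

$$V_k\le\Big(1-\frac{\alpha\mu}{2M}\Big)^kV_0+\frac{2M\alpha\sigma^2}{\mu}. \tag{4}$$

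*(c) For any $c>0$ and any horizon $k\ge1$, the learning rate $\alpha=c/\sqrt k$ gives*

$$\frac1k\sum_{l=1}^k\Delta_l\le\frac{V_0/c+2c(\eta^2+\sigma^2)}{\sqrt k}. \tag{5}$$

*If also $k\ge c^2(\mu+L)^2/4$, then*

$$V_k\le e^{-c\mu\sqrt k/(2M)}V_0+\frac{2Mc\sigma^2}{\mu\sqrt k}. \tag{6}$$

The proof is in Appendix A. Part (b) is convergence in the sense of [1]: the models approach a neighborhood of $x^*$ geometrically, and the neighborhood shrinks with $\alpha$. It also gives consensus, because $V_k$ bounds the expected squared deviation of the models from their average.

The left side of (5) is the quantity for which [1] claims the rate $O(1/\sqrt k)$. Bounds (4) and (6) do not need the hypothesis on $\eta$. As in [1], the learning rate is constant over the horizon. A remark in Appendix A covers the decreasing schedule $c/\sqrt l$.

Workers with different data need not share a minimizer. Lemma 1 handles this case too. Let $\nu>0$ be the second smallest eigenvalue of the Laplacian of $\mathcal G$.

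**Theorem 2** (different minimizers). *Let Assumption 1 hold without the common minimizer. Suppose that $\tau\ge\tau_0>0$ throughout the run, and that either $\tau$ is constant or $\mathcal G$ is regular. Let $x^\circ$ minimize $\sum_iw_if_i$, a point that does not vary during the run. Put*

$$\zeta^2=\frac1M\sum_i\|\nabla f_i(x^\circ)\|^2,\qquad V_k^\circ=\mathbb E\sum_i\|x_i^k-x^\circ\|^2.$$

*Then, for $0<\alpha\le1/\mu$,*

$$V_k^\circ\le\Big(1-\frac{\alpha\mu}{M}\Big)^kV_0^\circ+\frac{M\alpha}{\mu}\Big(\eta^2+\sigma^2+\frac{2\zeta^2}{\tau_0\nu}\Big). \tag{7}$$

The proof is in Appendix B. The policy generator of [1] chooses $\rho$ among positive multiples of $1/(2K\alpha)$, where $K$ is its number of outer search rounds. One may therefore take $\tau_0=1/(2K)$. On a regular graph, such as the complete graph, $x^\circ$ minimizes $\sum_if_i$, and $\alpha=c/\sqrt k$ again gives the rate $O(1/\sqrt k)$.

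## V. Evaluation of the Analysis

### A. Comparison of the Proofs

Table II lists what each proof uses. In the present proof, convergence does not depend on the spectral claim.

**Table II. Ingredients of the two proofs**

| Claim | Proof in [1] | Present proof |
|---|---|---|
| Double stochasticity and $\lambda<1$ | entries of $Y_P$, three lemmas, a case analysis in $\alpha\rho$, Perron–Frobenius | (3) with $y=z$ |
| Convergence | the spectral claim, then separate static and dynamic theorems | (3) and contraction of a gradient step |
| Rate | the spectral inequality, the static theorem, convexity | (3) and convexity |

### B. The Auxiliary Bounds of [1]

For a fixed feasible policy, Theorems 1 and 2 of [1] both assert that

$$V_k\le\lambda^kV_0+\alpha^2\sigma^2\frac{\lambda}{1-\lambda}. \tag{8}$$

Each of the two terms can be too small.

**Proposition 1.** *Fix $\alpha$ and a feasible policy. Let $n=1$ and $f_i(x)=\mu x^2/2$, where $0<\alpha\mu<1$.*

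*(a) If there is no noise and all $x_i^0=1$, then $V_k\ge(1-\alpha\mu)^{2k}V_0$.*

*(b) If $\mathcal G$ is regular, all $x_i^0=0$, and the noise variables are independent and uniform on $\{-\sigma,\sigma\}$ with $\sigma>0$, then*

$$V_k\ge\frac{\alpha\sigma^2}{8\mu}\Big[1-\Big(1-\frac{2\alpha\mu}{M}\Big)^k\Big].$$

*Assumption 1 holds in both cases.*

The proof is in Appendix C. The eigenvalue $\lambda<1$ does not depend on $\mu$. Hence, for small $\mu$, part (a) contradicts (8) at every $k\ge1$, and part (b) contradicts it at all large $k$. Part (b) also shows that, for fixed $M$, the order $\alpha\sigma^2/\mu$ in (4) and the order $1/\sqrt k$ in (6) cannot be improved.

The error enters in the first display of Appendix C of [1], which uses $\mathbb E\|Dv\|^2\le\lambda\,\mathbb E\|v\|^2$. This inequality is valid when $v$ is orthogonal to $\mathbf 1$ and independent of $D$. There, $v$ is the error after the active worker's gradient step, which in general has neither property.

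For a numerical instance of part (a), take $M=2$, equal link times, $p_{1,2}=p_{2,1}=1$, $\tau=1/4$, $\alpha=0.1$ and $\mu=1$. Then $\lambda=5/8$, so (8) predicts $V_1\le1.25$. The true value is $V_1=\|Dv\|^2=1+0.925^2=1.855625$. Since $\|v\|^2=1.81$, the step fails even with $\lambda$ replaced by $1$. Lemma 1 accounts for the dependence between $D$ and $v$ exactly.

### C. Non-uniform Data

The weights in Theorem 2 cannot be omitted. Take the path on three workers, with equal link times, uniform selection among neighbors, and $\tau=1/8$. Let $f_i(x)=(x-b_i)^2/2$ with $b=(0,1,0)$. Without noise and with $\alpha\le1$, models started in $[0,1]$ stay there, so we may take $\eta=1$.

Here $w=(7/8,3/4,7/8)$ and $x^\circ=3/10$, whereas $\sum_if_i$ is minimized at $1/3$. On an irregular graph, NetMax thus gives less weight to the data of workers with many neighbors.

## VI. Related Work

**Randomized Averaging.** Measuring gossip by the second eigenvalue of $\mathbb E[D^TD]$ goes back to Boyd et al. [4]. Touri and Nedić [3, Theorems 2 and 3] construct convex and quadratic Lyapunov functions for random stochastic matrices. The cancellation that we use is a case of their argument, and Lemma 1 with $y=z$ is essentially their quadratic computation. Allowing $y\ne z$ brings the active worker's gradient step into the same identity.

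**Gossip-based SGD.** The closest result is that of Jin et al. [2, Theorem 1]. They give a bound of the same form as (4) for pull gossip on the complete graph, with uniform selection and a constant mixing weight. Zhao and Sayed [5] study mean-square stability with a common minimizer. They require the random step sizes to be independent of the mixing matrices, whereas in (1) both depend on the active worker.

**Optimization over Random Networks.** Morral et al. [6] and Aghajan and Touri [7] prove almost sure convergence, with decreasing step sizes, for mixing matrices that are doubly stochastic only in expectation. The former also prove a central limit theorem and show that a protocol can steer the workers toward a weighted objective. Theorem 2 is a finite-time instance of that phenomenon.

**Stochastic Gradient Descent.** The contraction of a gradient step [8] and the telescoping argument behind (5) [9] are classical, and we include their proofs. Our contribution is the direct reduction of the NetMax theorem to these two facts, together with the counterexamples and Theorem 2.

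## VII. Conclusion

The convergence theorem of NetMax follows from the symmetry $p_{i,m}\theta_{i,m}=p_{m,i}\theta_{m,i}$ and the expansion of one square. The theorem is true, although the auxiliary bounds originally used to prove it are not. In particular, the eigenvalue $\lambda$ alone does not determine how fast the models approach the optimum.

## References

[1] P. Zhou, Q. Lin, D. Loghin, B. C. Ooi, Y. Wu, and H. Yu, "Communication-efficient decentralized machine learning over heterogeneous networks," arXiv:2009.05766, 2020.

[2] P. H. Jin, Q. Yuan, F. Iandola, and K. Keutzer, "How to scale distributed deep learning?" arXiv:1611.04581, 2016.

[3] B. Touri and A. Nedić, "Product of random stochastic matrices," arXiv:1110.1751, 2011.

[4] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Transactions on Information Theory*, vol. 52, no. 6, 2006.

[5] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks, Part I: Modeling and stability analysis," arXiv:1312.5434, 2013.

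[6] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks," arXiv:1410.6956, 2014.

[7] A. Aghajan and B. Touri, "Distributed optimization over dependent random networks," arXiv:2010.01956, 2020.

[8] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

[9] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, no. 4, 2009.

## Appendix

### A. Proof of Theorem 1

*Part (a).* Take $y=z=v\in\mathbb R^M$ in Lemma 1. Then $z^+=Dv$, so

$$v^T(I-Y_P)v=\frac{\tau}{M}\sum_i\sum_{m\sim i}(1-\theta_{i,m})(v_i-v_m)^2.$$

The right side is nonnegative. Since $\mathcal G$ is connected, it vanishes exactly when $v$ is constant. The symmetric matrix $I-Y_P$ is therefore positive semidefinite, with kernel spanned by $\mathbf 1$. Hence $Y_P\mathbf 1=\mathbf 1$ and $\lambda<1$. The entries of $Y_P$ are nonnegative because those of $D$ are, so $Y_P$ is doubly stochastic.

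*Reduction for parts (b) and (c).* At step $l$, take $z_i=x_i^l-x^*$ and $y_i=z_i-\alpha g_i^l$. By (1), $z^+$ is the error at step $l+1$. Apply Lemma 1 given the history and the noise, drop its last term, and average over the noise:

$$\mathbb E_l\|z^+\|^2\le\|z\|^2+\frac1M\sum_iw_i\big(\mathbb E_l\|y_i\|^2-\|z_i\|^2\big). \tag{9}$$

Since the noise is centered,

$$\mathbb E_l\|y_i\|^2\le\|z_i-\alpha\nabla f_i(x_i^l)\|^2+\alpha^2\sigma^2. \tag{10}$$

When substituting into (9), we use $w_i\ge1/2$ on nonpositive terms and $w_i\le1$ on nonnegative terms, and then take full expectations.

*Part (b).* The map $x\mapsto x-\alpha\nabla f_i(x)$ is $(1-\alpha\mu)$-Lipschitz. Indeed, if $f_i$ is smooth, its Jacobian is symmetric with spectrum in $[1-\alpha L,1-\alpha\mu]$, and $\alpha L-1\le1-\alpha\mu$. The general case follows by mollifying $f_i$, which preserves $\mu$ and $L$, and passing to the limit.

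This map fixes $x^*$, and $0\le1-\alpha\mu\le1$. Thus (10) gives

$$\mathbb E_l\|y_i\|^2-\|z_i\|^2\le-\alpha\mu\|z_i\|^2+\alpha^2\sigma^2,$$

and (9) becomes

$$V_{l+1}\le\Big(1-\frac{\alpha\mu}{2M}\Big)V_l+\alpha^2\sigma^2. \tag{11}$$

Iterating and summing the geometric series proves (4).

*Part (c).* Bound (6) is (4) with $\alpha=c/\sqrt k$. For (5), convexity gives $\langle z_i,\nabla f_i(x_i^l)\rangle\ge f_i(x_i^l)-f_i(x^*)\ge0$. Expanding (10), we obtain

$$\mathbb E_l\|y_i\|^2-\|z_i\|^2\le-2\alpha\big(f_i(x_i^l)-f_i(x^*)\big)+\alpha^2\big(\|\nabla f_i(x_i^l)\|^2+\sigma^2\big).$$

Now (9) becomes $V_{l+1}\le V_l-\alpha\Delta_l+\alpha^2(\eta^2+\sigma^2)$. Summing over $0\le l\le k$ gives

$$\alpha\sum_{l=1}^k\Delta_l\le V_0+(k+1)\alpha^2(\eta^2+\sigma^2).$$

Divide by $\alpha k=c\sqrt k$ and use $k+1\le2k$. $\square$

*Remark (decreasing learning rates).* Suppose that step $l\ge1$ uses $\alpha_l=c/\sqrt l$ and a policy feasible for $\alpha_l$. Put $a=\mu/(2M)$, and choose $l_0\ge(ac)^{-2}$ with $\alpha_{l_0}\le2/(\mu+L)$. For $l\ge l_0$, inequality (11) holds with $\alpha_l$, and $\alpha_l-\alpha_{l+1}\le\alpha_l/(2l)\le a\alpha_l^2/2$. Let $C=\max\{V_{l_0}/\alpha_{l_0},\,2\sigma^2/a\}$. If $V_l\le C\alpha_l$, then

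$$V_{l+1}\le C(\alpha_l-a\alpha_l^2/2)\le C\alpha_{l+1}.$$

By induction, $V_l=O(1/\sqrt l)$ for this schedule as well.

### B. Proof of Theorem 2

Take $z_i=x_i^k-x^\circ$ and $y_i=z_i-\alpha g_i^k$. Let $\bar z$ be the average of the $z_i$. Let $Q$ be the sum of $\|z_i-z_m\|^2$ over unordered edges, so that $Q\ge\nu\sum_i\|z_i-\bar z\|^2$.

This time we keep the last term of (3). From $1-\theta_{i,m}\ge\frac12$ and $\|y_i-z_m\|^2\ge\frac12\|z_i-z_m\|^2-\alpha^2\|g_i^k\|^2$, we get

$$\tau\sum_i\sum_{m\sim i}(1-\theta_{i,m})\|y_i-z_m\|^2\ge\frac\tau2Q-\frac{\alpha^2}{2}\sum_i(1-w_i)\|g_i^k\|^2.$$

Since $w_i+(1-w_i)/2\le1$, Lemma 1 yields

$$M\big(\mathbb E_k\|z^+\|^2-\|z\|^2\big)\le-2\alpha\sum_iw_i\langle z_i,\nabla f_i(x_i^k)\rangle+\alpha^2\sum_i\mathbb E_k\|g_i^k\|^2-\frac\tau2Q. \tag{12}$$

Put $h_i=w_i\nabla f_i(x^\circ)$. Then $\sum_ih_i=0$ and $\sum_i\|h_i\|^2\le M\zeta^2$. Strong convexity and Young's inequality give

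$$\begin{aligned}
-2\alpha\sum_iw_i\langle z_i,\nabla f_i(x_i^k)\rangle
&\le-\alpha\mu\|z\|^2-2\alpha\sum_i\langle z_i-\bar z,h_i\rangle\\
&\le-\alpha\mu\|z\|^2+\frac{\tau\nu}{2}\sum_i\|z_i-\bar z\|^2+\frac{2\alpha^2M\zeta^2}{\tau\nu}.
\end{aligned}$$

The middle term is at most $\tau Q/2$, so the last term of (12) absorbs it. Taking expectations, we obtain

$$V_{k+1}^\circ\le\Big(1-\frac{\alpha\mu}{M}\Big)V_k^\circ+\alpha^2\Big(\eta^2+\sigma^2+\frac{2\zeta^2}{\tau_0\nu}\Big).$$

Iteration proves (7). $\square$

### C. Proof of Proposition 1

Here $L=\mu$, $x^*=0$ and $\alpha<2/(\mu+L)$.

*Part (a).* An update replaces $x_i^k$ by a convex combination of $(1-\alpha\mu)x_i^k$ and $x_m^k$. By induction, every $x_i^k$ lies in $[(1-\alpha\mu)^k,1]$. This proves the bound, and Assumption 1 holds with $\eta=\mu$.

*Part (b).* Let $S_k=\sum_ix_i^k$, and let $w$ be the common value of the $w_i$. By (1),

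$$S_{k+1}-S_k=-\alpha(1-\theta_{i,m})(\mu x_i^k+\xi_i^k)+\theta_{i,m}(x_m^k-x_i^k).$$

The last term has conditional mean zero by (2), so $\mathbb E_kS_{k+1}=(1-\alpha\mu w/M)S_k$. Given the history and $(i,m)$, the variance of $S_{k+1}$ is $\alpha^2\sigma^2(1-\theta_{i,m})^2\ge\alpha^2\sigma^2/4$. Therefore

$$\mathbb ES_{k+1}^2\ge\Big(1-\frac{2\alpha\mu}{M}\Big)\mathbb ES_k^2+\frac{\alpha^2\sigma^2}{4}.$$

Iterate from $S_0=0$ and use $V_k\ge\mathbb ES_k^2/M$ to obtain the stated bound. Finally, (4), whose proof does not use $\eta$, shows that Assumption 1 holds with $\eta^2=2M\sigma^2$. $\square$
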